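\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Kuramoto model on oriented and signed cycles\\ with nonidentical frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuramoto oscillators on an oriented cycle with signed weights are known to synchronize from every initial condition if their natural frequencies are identical. We determine exactly which cycles keep this property under all sufficiently small changes of the frequencies. The exceptions, which we call resonant, are the cycles in which every coupling magnitude occurs an even number of times and the number of negative edges has the parity of half the length. For all other cycles we give an explicit tolerance. If a nonresonant cycle has all couplings of magnitude $K$, it suffices that $\sum_i|\omega_i-\omega_0|\leq K/200$ for some $\omega_0$. This bound does not depend on the length and is optimal up to the constant. We also prove global synchronization on any oriented cycle in which the frequency range of one oscillator is contained in those of all the others. Finally, for acyclic networks, we give a necessary and sufficient condition for every solution to converge exponentially.
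\end{abstract}

\paragraph{Keywords.} Kuramoto model, global synchronization, oriented cycles, signed graphs, phase slips.

\paragraph{AMS subject classifications.} 34D06, 34E17, 37N35

\section{Introduction}
A basic question about the Kuramoto model \cite{Kur75} on a network,
\begin{align}\label{eq:main}
 \dot\theta_i &= \omega_i-\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j)\,, & i&\in\{1,\dots,n\}\,,
\end{align}
is whether the coupling overcomes the differences between the natural frequencies $\omega_i$ when the initial angles are far apart. For uniform all-to-all coupling, generic initial data synchronize once the coupling is large enough, depending on the data \cite{HR20}. Less is known when the interactions act in one direction only and have arbitrary signs.

The simplest such network with feedback is the oriented cycle. Rogge and Aeyels \cite{Rog04} studied its synchronous states and their local stability, and Ha and Kang \cite{Ha12} found subsets of the basins of attraction for identical frequencies. Recent work treats the stability of rotating states of identical oscillators on asymmetric rings and circulant graphs \cite{Zha25,PPR26,SWD26}.

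The closest result to ours is due to Delabays, Jacquod and D\"orfler \cite[Theorem 3.1]{DJD}. They showed that on an oriented cycle with arbitrary nonzero weights and \emph{identical} frequencies, every solution approaches the set of synchronous states. Their proof uses a LaSalle function on the torus. With nonidentical frequencies, this function is unbounded below, and it may decrease forever through repeated phase slips. The same obstacle appears for asymmetric chains in \cite{SK11}. We know of no earlier theorem that covers all initial conditions on oriented cycles with nonidentical frequencies.

In section~\ref{sec:close}, we prove that global synchronization survives all small changes of the frequencies if and only if the cycle is not \emph{resonant} (Definition~\ref{def:res}), and we give an explicit tolerance. For example, take all weights equal to $K>0$. If $n$ is not a multiple of $4$, every solution synchronizes as soon as
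\[
 K\geq 200\min_{\omega_0\in\R}\sum_{i=1}^n|\omega_i-\omega_0|\,.
\]
If $n$ is a multiple of $4$, there are frequencies for which no value of $K$ gives global synchronization.

In section~\ref{sec:nested}, we give a second sufficient condition, which applies to resonant and nonresonant cycles alike and contains \cite[Theorem 3.1]{DJD}. It allows large frequency differences when one edge is much weaker than the others. We then test both conditions on examples.

In section~\ref{sec:other}, we turn to other graphs. For acyclic networks, \cite[Theorem 2.2]{DJD} gives a sufficient condition for exponential convergence from almost every initial condition. We give a necessary and sufficient one for exponential convergence from every initial condition. We also show that acyclic graphs and cycles are the only oriented graphs on which identical oscillators globally synchronize for all coupling magnitudes.

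\subsection{Definitions and properties}
We regard the angles as real numbers. A solution \emph{synchronizes} if all differences $\theta_i-\theta_j$ converge as $t\to\infty$. The frequencies $\dot\theta_i$ then have a common limit. The system \emph{globally synchronizes} if every solution synchronizes. In all our examples of nonsynchronizing solutions, two oscillators have different mean frequencies, so these solutions also violate the weaker requirement $\dot\theta_i-\dot\theta_j\to0$.

A graph is \emph{oriented} if $a_{ij}a_{ji}=0$ for all $i,j$. In an \emph{oriented cycle} of length $n\geq3$, the nonzero weights are exactly the $a_{i,i+1}$, with indices modulo $n$. We write $a_i=|a_{i,i+1}|$, denote the extreme values of the $a_i$ by $a_{\min}$ and $a_{\max}$, and let $n^-$ be the number of negative weights. Set $x_i=\theta_{i+1}-\theta_i$ if $a_{i,i+1}>0$, and $x_i=\theta_{i+1}-\theta_i+\pi$ otherwise. With $v_i=\dot\theta_i$, we obtain
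\begin{align}\label{eq:cycle}
 \dot x_i&=v_{i+1}-v_i\,, & v_i&=f_i(x_i):=\omega_i+a_i\sin x_i\,, & \sum_i x_i&=\pi n^-\,.
\end{align}
Conversely, any solution of the first two equations with $\sum_ix_i\in\pi n^-+2\pi\Z$ comes, modulo $2\pi$, from a solution of \eqref{eq:main}. The Euclidean norm is denoted by $|\cdot|$. A linear map is \emph{hyperbolic} if it has no eigenvalue on the imaginary axis.

\subsection{Dissipation}
The LaSalle function of \cite{DJD} extends to $V(x)=\sum_i(\omega_ix_i-a_i\cos x_i)$, which satisfies
\begin{equation}\label{eq:V}
 \dot V=\sum_iv_i(v_{i+1}-v_i)=-\tfrac12|\dot x|^2\,.
\end{equation}
We need to know how this dissipation is distributed among frequency levels. For $\nu\in\R$, let
\[
 W_\nu(x)=\sum_i\int_0^{x_i}\mathbf 1\{f_i(\xi)>\nu\}\,d\xi\,.
\]
These functions are modeled on Kruzhkov's entropies for scalar conservation laws \cite{Kru70}.

\begin{lemma}\label{lem:levels}
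For a solution of \eqref{eq:cycle} and $s<t$, the function $\Delta(\nu)=W_\nu(x(s))-W_\nu(x(t))$ is nonnegative, and $\int_\R\Delta(\nu)\,d\nu=\frac12\int_s^t|\dot x|^2$.
\end{lemma}

\begin{proof}
We have $\Delta(\nu)=\int_s^t\sum_i\mathbf 1\{v_i>\nu\}(v_i-v_{i+1})$. Add the vanishing sum $\sum_i[(v_{i+1}-\nu)_+-(v_i-\nu)_+]$ to the integrand. Its $i$th term becomes
\[
 (v_{i+1}-\nu)_+-\mathbf 1\{v_i>\nu\}(v_{i+1}-\nu)\geq0\,.
\]
For $\nu\neq v_i$, this equals $|v_{i+1}-\nu|$ if $\nu$ lies between $v_i$ and $v_{i+1}$, and zero otherwise. Its integral over $\nu$ is $\frac12\dot x_i^2$.
\end{proof}

\subsection{Synchronization}
To prove synchronization, it is enough to bound the angle differences. This follows from the standard argument of \L ojasiewicz for gradient-like systems; see \cite{AMA05}.

\begin{proposition}\label{prop:bounded}
Every solution of \eqref{eq:cycle} that is bounded for $t\geq0$ converges.
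\end{proposition}

\begin{proof}
Let $x^*$ be an accumulation point, so that $V(x(t))$ decreases to $V^*=V(x^*)$. If this value is reached, the solution is stationary by \eqref{eq:V}. Suppose it is not. On the hyperplane $\sum_ix_i=\pi n^-$, the gradient of $V$ is the vector $v$ minus its mean, so $|\nabla V|\leq C|\dot x|$. As $V$ is analytic, the \L ojasiewicz inequality gives $\alpha\in(0,1)$ and a ball around $x^*$ on which $|V-V^*|^{1-\alpha}\leq C'|\nabla V|$. In this ball, \eqref{eq:V} yields
\[
 |\dot x|\leq-C''\frac{d}{dt}(V-V^*)^\alpha\,.
\]
Once the solution is close enough to $x^*$, it therefore stays in the ball and has finite length.
\end{proof}

\section{Oriented cycles with close frequencies}\label{sec:close}

\subsection{Resonance}
\begin{definition}\label{def:res}
An oriented cycle is \emph{resonant} if each value in the list $a_1,\dots,a_n$ occurs an even number of times and $n/2+n^-$ is even.
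\end{definition}

With equal positive weights, resonance means that $4$ divides $n$. Identical oscillators are then known to have a continuum of synchronous states \cite[Remark 3.3]{DJD}; see also \cite{Man17}. We measure how far a cycle is from resonance by
\begin{equation}\label{eq:gamma}
 \gamma=\inf_{k\in\Z^n,\ p\in\Z}\ \int_{-1/4}^{1/4}\Big|\pi\Big(n^-+\sum_ik_i-2p\Big)-\sum_i(2k_i+1)\arcsin\frac{a_{\min}\nu}{a_i}\Big|\,d\nu\,.
\end{equation}

\begin{lemma}\label{lem:gamma}
If the cycle is not resonant, then $\gamma>0$. If in addition all $a_i$ are equal, then $\gamma\geq1/16$.
\end{lemma}

\begin{proof}
All odd Taylor coefficients of the arcsine are nonzero. By a Vandermonde determinant, the constant $\pi$ and the functions $\arcsin(a_{\min}\nu/a)$, with $a$ running over the distinct magnitudes, are linearly independent. Their integer combinations thus form a discrete subgroup of $L^1(-1/4,1/4)$.

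If $\gamma=0$, one of the integrands in \eqref{eq:gamma} therefore vanishes identically. Then the odd numbers $2k_i+1$ sum to zero over each class of edges of equal magnitude, so each class has even size. Moreover $\sum_ik_i=-n/2$ and $n^--n/2=2p$. Hence the cycle is resonant.

For a nonresonant cycle with equal magnitudes, each integrand is $|\pi l-j\arcsin\nu|$ with integers $(l,j)\neq(0,0)$. The average of its values at $\nu$ and $-\nu$ is $\max\{\pi|l|,|j\arcsin\nu|\}\geq|\nu|$. Its integral is thus at least $1/16$.
\end{proof}

\subsection{Sufficient condition}
\begin{theorem}\label{thm:suf}
Consider \eqref{eq:main} on a nonresonant oriented cycle, and assume that for some $\omega_0\in\R$,
\begin{equation}\label{eq:suf}
 \sum_{i=1}^n|\omega_i-\omega_0|\leq\frac{a_{\min}}{60+60\,a_{\max}/a_{\min}+5/\gamma}\,.
\end{equation}
Then the system globally synchronizes. Moreover, $|x(t)-x(0)|$ is bounded uniformly in $t\geq0$ and in the initial condition.
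\end{theorem}

A full turn of $x_i$ changes $V$ by only $2\pi\omega_i$. We show that, on average, it requires an amount of dissipation that is bounded below independently of the frequencies.

\begin{proof}
After passing to a rotating frame and rescaling time, we have $\omega_0=0$ and $a_{\min}=1$. Put $\kappa=a_{\max}$ and $\delta=\sum_i|\omega_i|<0.01$. Fix a solution and $T>0$, and let
\[
 E_i=\int_0^T\dot x_i^2\,dt\,,\qquad E=\sum_iE_i\,.
\]
A \emph{swing} of oscillator $i$ is a time interval with $v_i>3/4$ at one end and $v_i<-3/4$ at the other. Let $N_i$ be the largest number of swings of $i$ in $[0,T]$ with disjoint interiors. Equivalently, $N_i$ is the number of sign changes of $v_i$ on $\{t\in[0,T]:|v_i(t)|>3/4\}$. It is finite because $v_i$ is Lipschitz. Put $N=\max_iN_i$.

Each passage of $x_i$ between consecutive points of $\pi/2+\pi\Z$ is a swing. Together with \eqref{eq:V}, this gives
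\begin{align}\label{eq:gain}
 |x_i(T)-x_i(0)|&\leq\pi(N+2)\,, & E&\leq2\pi\delta(N+2)+4n\kappa\,.
\end{align}
We now bound $N$ in terms of $E$.

\medskip
\noindent\emph{Step 1: swings propagate around the cycle.} We claim that
\begin{equation}\label{eq:neighbor}
 N_i\leq N_{i+1}+2+9E_i\,.
\end{equation}
We may assume $N_i\geq3$. Choose times $t_0<\dots<t_{N_i}$ at which $|v_i|>3/4$, with alternating signs. For $0<l<N_i$, let $J_l$ be the connected component of $\{|v_i|>3/4\}$ containing $t_l$. These open intervals are disjoint and lie in $[0,T]$.

Suppose that $v_i>3/4$ on $J_l$; the other sign is treated symmetrically. Call $J_l$ \emph{lost} if $v_{i+1}\leq3/4$ throughout $J_l$. In that case $-\dot x_i\geq f_i(x_i)-3/4>0$ on $J_l$. So $x_i$ traverses a whole component of $\{f_i>3/4\}$, and
\[
 \int_{J_l}\dot x_i^2\,dt\geq\int_0^\pi(\sin\xi-0.76)_+\,d\xi=2\big(\sqrt{1-0.76^2}-0.76\arccos0.76\big)=0.2244\ldots>\tfrac29\,.
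\]
At most $\frac92E_i$ intervals are therefore lost. Each of the others contains a time at which $|v_{i+1}|>3/4$ and $v_{i+1}$ has the sign of $v_i$. The sequence of the $J_l$ has $N_i-2$ sign changes, and deleting a term removes at most two of them. This proves \eqref{eq:neighbor}. Summing along the cycle, we obtain
\begin{equation}\label{eq:step1}
 N\leq N_j+2n+9E\qquad\text{for every }j\,.
\end{equation}

\noindent\emph{Step 2: swings with little dissipation are collective.} A \emph{sweep} is a time interval at one end of which all $v_i\geq1/4$ and at the other end of which all $v_i\leq-1/4$. We find sweeps by a discrete version of the classical length--area argument. Choose $j$ with $E_j\leq E/n$, and let
\[
 \mathcal B=\{t\in[0,T]:\max_iv_i-\min_iv_i>1/4\}\,.
\]
On $\mathcal B$ we have $\sum_i|v_{i+1}-v_i|>1/2$, hence $|\dot x|^2>1/(4n)$. The measure of $\mathcal B$ is thus at most $4nE$, and
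\[
 \int_{\mathcal B}|\dot v_j|\,dt\leq\kappa\sqrt{4nE\cdot E_j}\leq2\kappa E\,.
\]
Take $N_j$ swings of $j$ with disjoint interiors. If a swing contains a time outside $\mathcal B$ with $v_j\geq1/2$ and a time outside $\mathcal B$ with $v_j\leq-1/2$, then it contains a sweep. Otherwise, $v_j$ crosses $[1/2,3/4]$ or $[-3/4,-1/2]$ during times in $\mathcal B$, and the swing contributes at least $1/4$ to the last integral. We obtain $S\leq N$ sweeps with disjoint interiors, where
\begin{equation}\label{eq:step2}
 N_j\leq S+8\kappa E\,.
\end{equation}

\noindent\emph{Step 3: the dissipation in a sweep.} Let $x^+$ and $x^-$ be the states at the ends of a sweep, with positive and negative frequencies respectively. There are integers $p_i,k_i$ such that
\[
 x_i^+\in(0,\pi)+2\pi p_i\,,\qquad x_i^-\in(-\pi,0)+2\pi(p_i-k_i)\,.
\]
For $|\nu|<1/4$, put $\beta_i=\arcsin((\nu-\omega_i)/a_i)$. The set $\{f_i>\nu\}=(\beta_i,\pi-\beta_i)+2\pi\Z$ contains $x_i^+$ but not $x_i^-$, so
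\[
 \int_{x_i^-}^{x_i^+}\mathbf 1\{f_i(\xi)>\nu\}\,d\xi=k_i(\pi-2\beta_i)+x_i^+-2\pi p_i-\beta_i\,.
\]
Since $\sum_ix_i^+=\pi n^-$, summation gives
\[
 W_\nu(x^+)-W_\nu(x^-)=\pi\Big(n^-+\sum_ik_i-2\sum_ip_i\Big)-\sum_i(2k_i+1)\beta_i\,.
\]
We have $|\beta_i-\arcsin(\nu/a_i)|\leq|\omega_i|/\sqrt{1-0.26^2}\leq1.04|\omega_i|$. By \eqref{eq:gamma} and Lemma~\ref{lem:levels},
\[
 \gamma\leq\frac12\int_{\rm sweep}|\dot x|^2\,dt+0.52\sum_i|2k_i+1|\,|\omega_i|\,.
\]
At least $|2k_i+1|-1$ points of $\pi/2+\pi\Z$ lie between $x_i^-$ and $x_i^+$. The sweep thus contains at least $|2k_i+1|-2$ swings of $i$ with disjoint interiors. For each $i$, the sum of $|2k_i+1|$ over the $S$ sweeps is therefore at most $N_i+2S\leq3N$, and
\begin{equation}\label{eq:step3}
 \gamma S\leq\tfrac12E+1.6\,\delta N\,.
\end{equation}

\noindent\emph{Step 4: conclusion.} Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, and then using \eqref{eq:gain}, we find
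\[
 N\leq2n+\Big(9+8\kappa+\frac1{2\gamma}\Big)E+\frac{1.6\,\delta N}{\gamma}
 \leq\delta\Big(18\pi+16\pi\kappa+\frac{\pi+1.6}{\gamma}\Big)N+C\,,
\]
where $C$ depends only on $n$, $\kappa$ and $\gamma$. By \eqref{eq:suf}, the coefficient of $N$ on the right is at most $0.95$. Hence $N\leq20C$ for every solution and every $T$. The theorem follows from \eqref{eq:gain} and Proposition~\ref{prop:bounded}.
\end{proof}

By Lemma~\ref{lem:gamma}, equal magnitudes give a tolerance that does not depend on the length.

\begin{corollary}\label{cor:equal}
Consider an oriented cycle with weights $\pm K$, $K>0$, such that $n+2n^-$ is not a multiple of $4$. If $\sum_i|\omega_i-\omega_0|\leq K/200$ for some $\omega_0$, then the system globally synchronizes.
\end{corollary}

\subsection{Resonant cycles}
We now show that the nonresonance assumption cannot be weakened.

\begin{theorem}\label{thm:res}
On a resonant oriented cycle, there are arbitrarily small natural frequencies for which \eqref{eq:cycle} has an unbounded solution that is periodic modulo $2\pi$.
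\end{theorem}

The solution drifts along a closed curve of synchronous states of the identical system. This curve may fail to be normally hyperbolic at two points. As in the theory of canards \cite{KS01}, we tune parameters, here the frequencies, so that the solution passes through them. The linear estimate we need is proved in Appendix~\ref{ap:linear}.

\begin{proof}
Normalize $a_{\min}=1$ and put $z_i=x_i-\pi/2$. Since $n\pi/2\in\pi n^-+2\pi\Z$, it suffices to solve
\begin{align}\label{eq:z}
 \dot z&=F(z)+\Omega\,, & F_i(z)&=a_{i+1}\cos z_{i+1}-a_i\cos z_i\,,
\end{align}
in $H=\{z\in\R^n:\sum_iz_i=0\}$, for some small $\Omega\in H$. The frequencies are then given by $\omega_1=0$ and $\omega_{i+1}=\omega_i+\Omega_i$.

\medskip
\noindent\emph{Step 1: a curve of equilibria.} Call edge $i$ \emph{weak} if $a_i=1$, and \emph{strong} otherwise. Let $2m$ be the number of weak edges, and number the cycle so that edge $1$ is weak. Choose signs $\sigma_i=\pm1$ that alternate along the weak edges, with $\sigma_1=1$, and that sum to zero over each class of equal magnitude. For $s\in\R$, set
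\[
 Z_i(s)=\sigma_is\quad(i\text{ weak})\,,\qquad Z_i(s)=\sigma_i\arccos(a_i^{-1}\cos s)\quad(i\text{ strong})\,.
\]
Then $Z$ is smooth, $Z(s)\in H$ and $F(Z(s))=0$. The Jacobian $A(s)=DF(Z(s))$ is $2\pi$-periodic, and
\begin{align}\label{eq:jac}
 (Ay)_i&=c_{i+1}y_{i+1}-c_iy_i\,, & \chi(\lambda):=\det(\lambda-A)&=\prod_i(\lambda+c_i)-\prod_ic_i\,,
\end{align}
where $c_i=-\sigma_i\sin s$ on weak edges and $c_i=-\sigma_i\sqrt{a_i^2-\cos^2s}$ on strong edges. Note that $c_iZ_i'=-\sin s$ for all $i$.

Let $u=Z'(0)=Z'(\pi)$, so that $u_i=\sigma_i$ on weak edges and $u_i=0$ on strong edges. The linear form $\ell(y)=u\cdot y/(2m)$ satisfies $\ell(Z'(s))=1$.

\medskip
\noindent\emph{Step 2: the first-order drift.} Define
\[
 b=\frac{2m}{|Z'|^2}>0\,,\qquad w_i=\frac{u_i-u_{i+1}}2\,,\qquad q_i=b\sum_{j<i}Z_j'+\frac{u_i-1}2\,,\qquad Y_i=\frac{q_i}{c_i}\,.
\]
For $s\in\pi\Z$ we have $b=1$, and $q_i=0$ on weak edges because their signs alternate. So $Y$ extends to a smooth periodic function. From $\sum_iZ_i'=0$ we get
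\[
 -\sin s\sum_iY_i=\sum_iZ_i'q_i=-\tfrac12b|Z'|^2+m=0\,,
\]
so $Y(s)\in H$. Finally, $q_{i+1}-q_i=bZ_i'-w_i$, that is,
\begin{equation}\label{eq:first}
 bZ'=AY+w\,.
\end{equation}

\noindent\emph{Step 3: the linear part.} We check the hypotheses of Lemma~\ref{lem:linear} for the maps
\[
 B(s)y=b(s)^{-1}\big(A(s)y-\ell(y)Z'(s)\big)\,,\qquad y\in H\,.
\]
Since $A$ maps $\R^n$ into $H$ and $AZ'=0$, the characteristic polynomial of $bB$ on $H$ is $(\lambda+1)\chi(\lambda)/\lambda^2$. For $s\notin\pi\Z$, the $c_i$ form $n/2$ pairs $\pm d_j$ with $d_j\neq0$. Hence, for real $\xi$,
\[
 (-1)^{n/2}\chi(\mathrm i\xi)=\prod_j(\xi^2+d_j^2)-\prod_jd_j^2\,.
\]
The right side is $\xi^2$ times a positive polynomial. So $B(s)$ is hyperbolic for $s\notin\pi\Z$.

Now let $s_0\in\{0,\pi\}$. Let $H_0$ be the space of those $y\in H$ that vanish on the strong edges and satisfy $\ell(y)=0$. It has dimension $2m-2$, and $B(s_0)H_0=0$. For a weak edge $i$, let $i^+$ be the next weak edge along the cycle. Put $(Ry)_i=y_i+\dots+y_{i^+-1}$ on weak edges and $(Ry)_i=0$ on strong edges. Then $\Pi y=Ry-\ell(Ry)u$ is a projection of $H$ onto $H_0$, with $\Pi u=0$. By telescoping,
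\[
 RA(s)y=\sin s\,My\,,\qquad\text{where }(My)_i=\sigma_i(y_i+y_{i^+})\text{ on weak edges}
\]
and $(My)_i=0$ on strong edges. Thus $B(s_0)$ maps $H$ into $H_1=\ker\Pi$. Its characteristic polynomial is $\lambda^{2m-2}(\lambda+1)\prod_{i\text{ strong}}(\lambda+c_i)$, so it is hyperbolic on $H_1$.

The map $M$ preserves $H_0$. For $y\in H_0$ we therefore have $\Pi B(s)y=b(s)^{-1}\sin s\,My$, and so $\Pi B'(s_0)y=\cos s_0\,My$. On the weak coordinates, $M$ has the form \eqref{eq:jac} with $c_i=-\sigma_i$. By the computation above, its only eigenvalue on the imaginary axis is zero, with multiplicity two. The relations $M\mathbf 1=2u$ and $Mu=0$ account for this multiplicity on a plane complementary to $H_0$. Hence $M$ is hyperbolic on $H_0$.

\medskip
\noindent\emph{Step 4: the exact solution.} For small $\eps>0$, we look for a $2\pi$-periodic function $y\colon\R\to H$ and a vector $\mu\in H_0$ such that
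\[
 z=Z(s)+\eps Y(s)+y(s)\,,\qquad\dot s=\eps b(s)+\ell(y(s))\,,\qquad\Omega=\eps w+\mu
\]
solves \eqref{eq:z}. Write $F(Z+h)=Ah+Q(s,h)$, where $Q=O(|h|^2)$ and $D_hQ=O(|h|)$. By \eqref{eq:first}, the equation to be solved is
\[
 \eps y'=By+\mu/b+G(y)\,,\qquad G(y)=b^{-1}\big[Q(s,\eps Y+y)-\eps^2bY'-\ell(y)(\eps Y'+y')\big]\,.
\]
We use the norm $\|y\|_\eps=\eps^{1/2}\|y\|_\infty+\eps\|y'\|_\infty$. We have $\|G(0)\|_\infty=O(\eps^2)$. On a ball $\|y\|_\eps\leq D\eps^2$, we have $\|y\|_\infty\leq D\eps^{3/2}$ and $\|y'\|_\infty\leq D\eps$. For $y,\tilde y$ in this ball, it follows that
\[
 \|G(y)-G(\tilde y)\|_\infty\leq C_D\big(\eps\|y-\tilde y\|_\infty+\eps^{3/2}\|y'-\tilde y'\|_\infty\big)=C_D\,\eps^{1/2}\|y-\tilde y\|_\eps\,.
\]
Take $D$ large and then $\eps$ small. The composition of $G$ with the solution operator of Lemma~\ref{lem:linear} is then a contraction of the ball. Its fixed point gives a solution with $\mu=O(\eps^2)$, hence $\Omega=O(\eps)$. Since $\dot s\geq\eps\min b-O(\eps^{3/2})>0$, this solution is periodic modulo $2\pi$, and $z_1$ increases by $2\pi$ in each period.
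\end{proof}

\begin{corollary}
An oriented cycle globally synchronizes for all frequency vectors in some neighborhood of the identical ones if and only if it is not resonant.
\end{corollary}

\section{Oriented cycles with nested frequency ranges}\label{sec:nested}

\subsection{Global synchronization}
The frequency $v_i$ always lies in the range $I_i=[\omega_i-a_i,\omega_i+a_i]$. If one range is contained in all the others, no further assumption is needed.

\begin{theorem}\label{thm:nested}
Consider \eqref{eq:main} on any oriented cycle, and assume that there is an index $k$ such that
\begin{align}\label{eq:nested}
 |\omega_i-\omega_k|&\leq a_i-a_k\,, & i&\in\{1,\dots,n\}\,.
\end{align}
Then the system globally synchronizes.
\end{theorem}

\begin{proof}
Suppose first that some $x_i$ converges. As $\ddot x_i$ is bounded, $\dot x_i\to0$, so $v_{i+1}=v_i+\dot x_i$ converges. Since $f_{i+1}$ is periodic and is not constant on any interval, $x_{i+1}$ converges too. Going around the cycle, we see that the solution synchronizes.

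Assume then, for a contradiction, that no $x_i$ converges. Write $I_k=[L,U]$, so that \eqref{eq:nested} reads $[L,U]\subset I_i$. We claim that if $v_{i+1}\in[L,U]$ from some time on, then $x_i$ is bounded and $v_i\in[L,U]$ from some time on.

Choose $-\pi/2\leq\alpha<\beta\leq\pi/2$ with $f_i(\alpha)=L$ and $f_i(\beta)=U$. Once $v_{i+1}$ stays in $[L,U]$, each $2\pi$-translate of $[\alpha,\beta]$ is forward invariant for $\dot x_i=v_{i+1}-f_i(x_i)$. If $x_i$ enters one of them, the claim holds. Otherwise $x_i$ stays, up to a translation, in $(\beta,\alpha+2\pi)$. It decreases on $(\beta,\pi-\beta)$ and increases on $(\pi-\alpha,\alpha+2\pi)$. If it visited either of these intervals, it would remain there and converge. So it stays in $[\pi-\beta,\pi-\alpha]$, where $f_i\in[L,U]$. This proves the claim.

Since $v_k\in[L,U]$ at all times, the claim applies successively to $i=k-1,k-2,\dots,k-n$. All $x_i$ are thus bounded, and they converge by Proposition~\ref{prop:bounded}. This is a contradiction.
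\end{proof}

\begin{remark}
Identical frequencies satisfy \eqref{eq:nested} with $a_k=a_{\min}$. In that case we recover \cite[Theorem 3.1]{DJD}, and each solution has a single limit even when the synchronous states form a continuum.
\end{remark}

\subsection{Tightness of the conditions}
\begin{example}
Let all $a_i=K$ and $\omega=(\omega_1,0,\dots,0)$ with $\omega_1>2K$. Then $I_1\cap I_2=\emptyset$, and no solution synchronizes. For every cycle covered by Corollary~\ref{cor:equal}, the best possible tolerance therefore lies between $K/200$ and $2K$.
\end{example}

\begin{example}
Let $n$ be even, with $(a_i,\omega_i)=(a,-\eps)$ for odd $i$ and $(a_i,\omega_i)=(a',\eps)$ for even $i$, where $\eps>0$. Put $\eta=0$ if $n/2+n^-$ is even, and $\eta=2\pi/n$ otherwise. The states with $x_i=\xi$ for odd $i$ and $x_i=\pi+\eta-\xi$ for even $i$ satisfy $\sum_ix_i\in\pi n^-+2\pi\Z$. They form an invariant set, on which
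\[
 \dot\xi=2\eps+a'\sin(\xi-\eta)-a\sin\xi\,.
\]

(i) If $\eta=0$, then $\xi\to\infty$ whenever $2\eps>|a-a'|$. For these cycles, \eqref{eq:nested} is necessary and sufficient for global synchronization. In particular, if $a=a'=K$, no value of $K$ gives global synchronization.

(ii) If $\eta=2\pi/n$ and $a=a'=K$, the cycle is not resonant. Yet $\xi\to\infty$ whenever $\eps>K\sin(\pi/n)$, for instance when all $|\omega_i|=\pi K/n$. Hence the $\ell^1$ norm in Corollary~\ref{cor:equal} cannot be replaced by an $\ell^p$ norm with $p>1$ and a constant independent of $n$.
\end{example}

\section{Other oriented networks}\label{sec:other}
We use the terminology of \cite{DJD}. Vertex $j$ is a \emph{child} of $i$ if $a_{ij}\neq0$, and a \emph{leader} is a vertex without children. The local order parameter $r_ie^{\mathrm i\psi_i}=\sum_ja_{ij}e^{\mathrm i\theta_j}$ satisfies, by the triangle inequality,
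\[
 r_i\geq\rho_i:=\max\Big\{0,\ 2\max_j|a_{ij}|-\sum_j|a_{ij}|\Big\}\,.
\]

\subsection{Networks that globally synchronize}
\begin{lemma}\label{lem:follow}
Let $\dot\varphi=\omega-r\sin(\varphi-\psi)+e(t)$, with constants $\psi$ and $|\omega|<r$, and with $e(t)\to0$. Then $\varphi$ converges. If $e$ decays exponentially, the convergence is exponential.
\end{lemma}

\begin{proof}
The zeros of $g(\varphi)=\omega-r\sin(\varphi-\psi)$ are simple. Fix small neighborhoods of them. Outside these, for large $t$, the velocity $\dot\varphi$ has the sign of $g$ and is bounded away from zero. The solution can then neither leave the neighborhood of an attracting zero nor enter that of a repelling one, so it eventually stays in a single neighborhood. As the neighborhoods are arbitrarily small, $\varphi$ tends to a zero $\varphi^*$.

The difference $d=\varphi-\varphi^*$ solves $\dot d=p(t)d+e(t)$ with $p(t)\to g'(\varphi^*)\neq0$. Variation of constants gives the exponential rate. If $g'(\varphi^*)>0$, one integrates from $+\infty$, using that $d$ is bounded.
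\end{proof}

In an acyclic graph, the vertices reachable from a nonleader $i$, other than $i$ itself, form an autonomous subsystem. Let $\hat\rho_i\geq\rho_i$ be the minimum of $r_i$ over the equilibria of this subsystem, which form a compact set modulo $2\pi$. Set $\hat\rho_i=\infty$ if there are none. A minimum of this kind was suggested as a sufficient threshold in \cite[section 2.2]{DJD}.

\begin{proposition}\label{prop:acyclic}
Consider \eqref{eq:main} on an oriented acyclic graph whose leaders have natural frequency zero. Every solution converges exponentially to an equilibrium, at a rate that may depend on the solution, if and only if each nonleader $i$ satisfies $\omega_i=0$ or $|\omega_i|<\hat\rho_i$.
\end{proposition}

\begin{proof}
Assume the condition, and argue by induction starting from the leaders. If the subsystem reachable from $i$ converges exponentially, then $\dot\theta_i=\omega_i-r\sin(\theta_i-\psi)+e(t)$, with $r\geq\hat\rho_i$ and $e$ exponentially decaying. Either $|\omega_i|<r$ and Lemma~\ref{lem:follow} applies, or $\omega_i=r=0$ and $\dot\theta_i=e$. In both cases $\theta_i$ converges exponentially.

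Conversely, suppose $\omega_i\neq0$ and $|\omega_i|\geq\hat\rho_i$. Start the subsystem at a minimizing equilibrium, so that $\dot\theta_i=\omega_i-\hat\rho_i\sin(\theta_i-\psi)$. The right side has either no zeros or only double zeros. Its nonconstant solutions do not converge exponentially.
\end{proof}

\begin{corollary}
Consider an oriented graph with exactly one cycle $\mathcal C$ and no edge leaving $\mathcal C$. Assume that $\mathcal C$ satisfies the hypotheses of Theorem~\ref{thm:suf} or Theorem~\ref{thm:nested}. Assume also that $|\omega_i-\nu|<\rho_i$ for all $i\notin\mathcal C$ and all $\nu\in\bigcap_{j\in\mathcal C}I_j$. Then the system globally synchronizes.
\end{corollary}

\begin{proof}
The cycle synchronizes, with a limit frequency $\nu\in\bigcap_{j\in\mathcal C}I_j$. Fix $k\in\mathcal C$. Apply Lemma~\ref{lem:follow} to $\varphi=\theta_i-\theta_k$ with $\omega=\omega_i-\nu$, treating each $i\notin\mathcal C$ after its children.
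\end{proof}

\subsection{Networks that need not synchronize}
Identical oscillators globally synchronize on acyclic graphs and on cycles, whatever the weights. No other oriented graph has this property.

\begin{proposition}
Consider an oriented graph, with prescribed edge signs, that contains a cycle but is not itself a cycle. For some choice of positive coupling magnitudes, \eqref{eq:main} with $\omega_i\equiv0$ does not globally synchronize.
\end{proposition}

\begin{proof}
A shortest cycle $\mathcal C$ has no chord, so some vertex lies outside it. Let $l\geq3$ be its length. If $\mathcal C$ has an odd number of negative edges, put $x_i^*=\pi/l$. Otherwise put $x_i^*=2\pi/l$, except that for $l=4$ we take $x^*=(5\pi/9,5\pi/9,5\pi/9,\pi/3)$. Give the edges of $\mathcal C$ the magnitudes $1/\sin x_i^*$, and all other edges the magnitude $\eps$.

For $\eps=0$, the state $x^*$ is a synchronous state of $\mathcal C$ with frequency $1$. Its Jacobian has the form \eqref{eq:jac} with $c_i=\cot x_i^*\neq0$. Zero is a simple root of $\chi$, because $\sum_i\tan x_i^*\neq0$. There is no other root on the imaginary axis, because $|\mathrm i\xi+c_i|>|c_i|$ for real $\xi\neq0$. The set $\{x=x^*\}$ in $(\R/2\pi\Z)^n$ is thus an invariant torus, on which the flow is a translation, and it is normally hyperbolic.

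Compact normally hyperbolic invariant manifolds persist under $C^1$-small perturbations \cite{HPS77}. For small $\eps>0$, the solutions on the perturbed torus have frequencies close to $1$ on $\mathcal C$ and close to $0$ elsewhere, at all times.
\end{proof}

\section{Conclusion}
Global synchronization on an oriented and signed cycle is robust to small frequency differences exactly when the cycle is not resonant. For nonresonant cycles with equal coupling magnitudes, the tolerance in the $\ell^1$ norm is proportional to the coupling, uniformly in the length. Nested frequency ranges give a second sufficient condition, which is exact on a family of cycles of every even length.

Two questions remain open. We have not determined the best constant in Corollary~\ref{cor:equal}, and we do not claim that \eqref{eq:suf} has the best dependence on unequal weights. Also, Theorem~\ref{thm:res} says nothing about the stability of the drifting solution, so it does not decide whether resonant cycles with close frequencies synchronize from almost every initial condition.

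\appendix
\section{A linear problem with two turning points}\label{ap:linear}
Here ``periodic'' means $2\pi$-periodic, and $\|y\|_\eps=\eps^{1/2}\|y\|_\infty+\eps\|y'\|_\infty$.

\begin{lemma}\label{lem:linear}
Let $H=H_0\oplus H_1$ be a finite-dimensional real space, $\Pi$ the projection onto $H_0$ along $H_1$, and $M$ a hyperbolic endomorphism of $H_0$. The case $H_0=\{0\}$ is allowed. Let $b>0$ be a smooth periodic function and $B(s)$ a smooth periodic family of endomorphisms of $H$. Assume that

(i) $B(s)$ is hyperbolic for $s\notin\pi\Z$; and

(ii) for $s_0\in\{0,\pi\}$, the map $B(s_0)$ vanishes on $H_0$ and restricts to a hyperbolic endomorphism of $H_1$, and $\Pi B'(s_0)|_{H_0}=\cos s_0\,M$.

Then, for all small $\eps>0$, there is a linear map that assigns to each continuous periodic $g\colon\R\to H$ a periodic $C^1$ function $y$ and a vector $\mu\in H_0$ with
\[
 \eps y'=By+\mu/b+g\,,\qquad\|y\|_\eps+|\mu|\leq C\|g\|_\infty\,,
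\]
where $C$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
\emph{Local form.} Near any point $s_0$, spectral projections give a smooth change of basis $T(s)$ such that $\Lambda=T^{-1}BT$ is block diagonal. There is a stable block and an unstable block. If $s_0\in\{0,\pi\}$, there is also a block that vanishes at $s_0$. It has the form $\tau L(s)$, where $\tau=s-s_0$ and $L$ is smooth. Since $B(s_0)\Pi=\Pi B(s_0)=0$, the matrix $L(s_0)$ represents $\Pi B'(s_0)|_{H_0}=\cos s_0\,M$. We split $L$ in turn into a stable block $L_-$ and an unstable block $L_+$.

By Lyapunov's theorem, we can choose the bases so that, on a small arc around $s_0$, the stable blocks have negative definite symmetric part and the unstable blocks have positive definite symmetric part. Cover the circle by the interiors of finitely many such closed arcs, with $0$ and $\pi$ each lying in only one of them.

\emph{Local solutions.} On each arc, we solve $\eps\xi'=\Lambda\xi+h$ with $h=T^{-1}(g+\mu/b)$. For the two blocks that do not vanish, we start from zero at the left end (stable block) or at the right end (unstable block). This gives $|\xi|\leq C\|h\|_\infty$.

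For the block $\tau L_-$, we start from zero at $\tau=0$ and integrate outward. For the block $\tau L_+$, we start from zero at both ends and integrate toward $\tau=0$. For some $c>0$, these solutions are bounded by $\|h\|_\infty$ times
\[
 \frac1\eps\int_0^{|\tau|}e^{-c(\tau^2-\zeta^2)/\eps}\,d\zeta\qquad\text{and}\qquad\frac1\eps\int_{|\tau|}^\infty e^{-c(\zeta^2-\tau^2)/\eps}\,d\zeta\,,
\]
respectively. Both expressions are at most $C/(|\tau|+\eps^{1/2})$. In every block, we therefore have $\eps^{1/2}|\xi|+|\Lambda\xi|\leq C\|h\|_\infty$, and the equation gives $\eps|\xi'|\leq C\|h\|_\infty$.

\emph{Choice of $\mu$.} The two halves of the solution for the block $\tau L_+$ agree at $\tau=0$ if and only if
\begin{equation}\label{eq:match}
 \eps^{-1/2}\int U_\eps(\tau)h_+(\tau)\,d\tau=0\,.
\end{equation}
Here $h_+$ is the corresponding component of $h$, and $U_\eps(\tau)$ is the propagator of this block from $\tau$ to $0$. We have $|U_\eps(\tau)|\leq e^{-c\tau^2/\eps}$, and $U_\eps(\eps^{1/2}\zeta)\to e^{-\zeta^2L_+(s_0)/2}$ as $\eps\to0$. The contribution of $g$ to \eqref{eq:match} is thus $O(\|g\|_\infty)$. By dominated convergence, that of $\mu$ is
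\[
 b(s_0)^{-1}\Big(\int_\R e^{-\zeta^2L_+(s_0)/2}\,d\zeta\Big)\mu_++o(1)|\mu|\,,
\]
where $\mu_+$ is the component of $\mu$ in the unstable space of $\cos s_0\,M$. The matrix integral is invertible, since its eigenvalues are $\sqrt{2\pi/\lambda}$ for the eigenvalues $\lambda$ of $L_+(s_0)$. The unstable spaces of $M$ and $-M$ are complementary in $H_0$. For small $\eps$, the conditions \eqref{eq:match} at $0$ and $\pi$ therefore determine $\mu$ as a linear function of $g$, with $|\mu|\leq C\|g\|_\infty$. With this choice, all local solutions are $C^1$.

\emph{Gluing.} Let $(\phi_j)$ be a smooth partition of unity subordinate to the arcs, and put $y=\sum_j\phi_jT_j\xi_j$. Then $\|y\|_\eps\leq C\|g\|_\infty$, and
\[
 \eps y'-By-\mu/b=g+\mathcal Kg\,,\qquad\mathcal Kg=\eps\sum_j(\phi_jT_j)'\xi_j\,.
\]
The linear operator $\mathcal K$ has norm $O(\eps^{1/2})$ on continuous periodic functions. Applying the construction to $(I+\mathcal K)^{-1}g$ in place of $g$ proves the lemma.
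\end{proof}

\end{document}
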